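# Saddle–point Matrices from Poisson Control with Localized Sensors and Actuators Encode Arbitrary Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an elliptic optimal control problem can always be solved at about the cost of its state equation, however small the regularization parameter $\alpha$ is. We consider the Poisson equation on the unit square or cube, with the positions of both sensors and actuators as part of the input. We prove that the Green matrix of suitably placed point sensors and actuators contains any prescribed symmetric nearest–neighbor matrix with zero diagonal as a scaled approximate Schur complement, with logarithmic overhead.

Consequently, a solver for $k$ sensors and $k$ actuators with cost $k^\gamma$, and polylogarithmic dependence on $\alpha$ and on the accuracy, would solve general linear systems. In two dimensions it would solve dense systems of order $m$ in $\tilde O(m^{2\gamma})$ operations. In three dimensions it would solve systems with $\nu$ nonzero entries in $\tilde O(\nu^{3\gamma/2})$ operations. With bounded controls the same holds for bounded linear programs. We also prove the reduction from linear systems on a uniform mesh with lumped mass and arbitrary sets of controlled and observed nodes. The resulting lower bounds are conditional on the hardness of general linear algebra. An unconditional lower bound is given for the off–diagonal ranks of the solution operator.

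## 1. Introduction

Optimization under PDE constraints is one of the main sources of saddle–point linear systems [4]. Its model problem is

$$
\min_{y,u}\ \tfrac12\|\mathcal S y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{such that}\quad-\nabla^2y=\mathcal Eu+z\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1}
$$

where $\mathcal S$ describes the sensors and $\mathcal E$ the actuators. The state equation can be solved in essentially linear time. The usual goal is to do the same for (1.1), uniformly in $\alpha$.

When control and observation are distributed over all of $\Omega$, this goal has been reached [15, 18]. For this case Durastante and Furci [6] showed that the matrices have a hidden Generalized Locally Toeplitz structure, which tells more than the saddle–point form does. They used it to build a preconditioner whose clustering sets in once $h^4$ falls below $\alpha$, and proposed to treat sparse and bounded controls next. Robust preconditioners are also known for limited observation with distributed control [13]. For controls restricted by an active set, see [17] and the recent works [1, 9]. The bounds of [9] depend on the regularization parameter, and [1] leaves the convergence theory open.

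We show that, when both $\mathcal S$ and $\mathcal E$ may be localized arbitrarily, the hidden structure can be any matrix at all. This has three consequences.

- For $k$ point sensors and actuators in the cube, an $\alpha$–robust solver of cost $k^\gamma$ with $\gamma<4/3$ would solve all sparse, polynomially conditioned linear systems in subquadratic time. No such algorithm is known. Krylov methods take quadratic time in exact arithmetic, and the bit complexity bounds of [14, 16] are superquadratic. In the square, $\gamma<\omega/2$ would solve dense systems faster than matrices can be multiplied, where $\omega$ is the exponent of matrix multiplication. Bounded controls give the same reductions from linear programming (Theorem 2).
- On a uniform mesh with lumped mass and arbitrary controlled and observed nodes, the same exponents appear. In two dimensions nested dissection attains $\omega/2$. An amortized obstruction is already present at $\alpha\approx h^{4+\vartheta}$, for any fixed $\vartheta>0$ (Theorem 3).
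- For some configurations and polynomially small $\alpha$, a block of the solution operator between well separated regions has numerical rank at least $c(k/\log k)^{1-1/d}$ (Theorem 4).

The closest earlier results are those of Kyng and Zhang [10], who reduced general linear systems to several structured classes, including truss stiffness matrices. See [5] for linear programs and [2] for the fine–grained hardness of approximate solving. The reductions in [5, 10] are free to design a graph and its weights. Here the operator is the Laplacian on a fixed domain, there are no weights, and every actuator acts on every sensor. Only positions can be chosen.

Our main tool is a ring of alternating sensors and actuators. The circulant matrix of such a staggered ring is singular, a phenomenon known in the method of fundamental solutions [19]. We show that the null modes of many rings interact almost only between nearest neighbors, with strengths that can be prescribed independently by very small movements of the rings (Theorem 1).

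Section 2 introduces the matrices and the cost model. Section 3 proves the embedding, and Section 4 draws the consequences for solvers and preconditioners. Section 5 works out a Toeplitz example, and Section 6 lists open questions.

## 2. From the Continuous Problem to the Saddle–point matrices

Throughout, $d\in\{2,3\}$ and $\Omega=(0,1)^d$. Norms are Euclidean or spectral unless stated otherwise, and $c,C$ are positive absolute constants that may change from line to line.

### 2.1. Point sensors and actuators

A *configuration* consists of $k$ sensors $x_i$ and $k$ actuators $\xi_j$, all distinct points of $\Omega$. Take $\mathcal Sy=(y(x_i))_i$, $\mathcal Eu=\sum_ju_j\delta_{\xi_j}$ and $z=0$. If $\mathcal G$ is the Dirichlet Green function, (1.1) asks to minimize

$$
J(u)=\tfrac12\|Gu-y_d\|^2+\tfrac\alpha2\|u\|^2,\qquad G_{ij}=\mathcal G(x_i,\xi_j). \tag{2.1}
$$

Its optimality conditions are

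$$
\begin{bmatrix}I&G\\G^T&-\alpha I\end{bmatrix}\begin{bmatrix}y_d-Gu\\u\end{bmatrix}=\begin{bmatrix}y_d\\0\end{bmatrix}.
$$

In the problem with *bounded controls* we add $\|u\|_\infty\le1$. No discretization is involved. A state solve is a product with $G$, the task for which fast multipole methods [8] were designed. By the mean value property, $G$ is unchanged if the points are replaced by averages over small disjoint balls.

### 2.2. The uniform mesh

Let $h=1/(n+1)$ and $N=n^d$, and let $K$ be the $d$–level Toeplitz matrix of order $N$ with symbol $2d-2\sum_j\cos\theta_j$. For $d=2$ this is the linear finite element stiffness matrix of [6]. Let $R_{\mathcal O}$ and $R_{\mathcal C}$ be the restrictions to the sets of observed and controlled nodes. With lumped mass, (1.1) leads to

$$
\mathcal A_N\begin{bmatrix}y\\h^2u\\p\end{bmatrix}\equiv
\begin{bmatrix}R_{\mathcal O}^TR_{\mathcal O}&O&K\\O&\alpha h^{-4}I&-R_{\mathcal C}\\K&-R_{\mathcal C}^T&O\end{bmatrix}
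\begin{bmatrix}y\\h^2u\\p\end{bmatrix}=
\begin{bmatrix}R_{\mathcal O}^TR_{\mathcal O}y_d\\0\\h^2z\end{bmatrix}. \tag{2.2}
$$

**Definition 1.** Let $\gamma\ge1$, and let all data, including $\alpha>0$, be rational numbers of at most $\beta$ bits.

- A *robust solver of exponent $\gamma$* for (2.1) returns, for every configuration, an admissible $u$ with $J(u)\le\min J+2^{-\beta}$ in $k^\gamma(\beta+\log k)^{O(1)}$ operations.
- A robust solver of exponent $\gamma$ for (2.2) returns, for all $\mathcal O,\mathcal C$, the solution with error at most $2^{-\beta}$ times the norm of the right–hand side, in $N^\gamma(\beta+\log N)^{O(1)}$ operations.

The definition allows polylogarithmic dependence on $\alpha$. One may count either bit operations or arithmetic operations, since the reductions work in both models. The notation $\tilde O$ hides factors polynomial in the bit length of the entries and in the logarithms of the size, the condition number and the inverse accuracy.

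## 3. Spectral analysis of the Green matrices

Three questions guide the rest of the paper.

- *Q1.* Which matrices can be hidden in $G$?
- *Q2.* What would a robust solver of small exponent imply?
- *Q3.* Does the solution operator inherit the low–rank structure of $G$?

This section answers *Q1*.

### 3.1. Background and definitions

A site $p\in\mathbb Z^d$ is *black* if the sum of its coordinates is even, and *white* otherwise. Two sites are *horizontal neighbors* if their difference is $\pm e_1$ or $\pm e_2$, and *vertical neighbors* if it is $\pm e_3$. For $d=2$, everything concerning the third coordinate is to be omitted.

**Definition 2.** A *grid matrix of side $n\ge2$* is a real matrix $W$ whose rows are indexed by the white sites, and whose columns are indexed by the black sites, of a set $S\subset\{1,\dots,n\}^d$. Its entries satisfy $|W_{pq}|\le1$ and vanish unless $p,q$ are neighbors. Its *symmetrization* is

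$$
H=\begin{bmatrix}O&W\\W^T&O\end{bmatrix}\in\mathbb R^{S\times S}.
$$

Every symmetric nearest–neighbor matrix with zero diagonal is a multiple of such an $H$.

We use two consequences of block elimination. Let $W=\begin{bmatrix}T&P\\R&D\end{bmatrix}$ with $T$ invertible, and let $B=D-RT^{-1}P$. Then

$$
\|Bx-f\|\le(1+\|RT^{-1}\|)\left\|W\begin{bmatrix}x'\\x\end{bmatrix}-\begin{bmatrix}0\\f\end{bmatrix}\right\|\quad\text{for all }x',x,f. \tag{3.1}
$$

If $B$ is invertible, then

$$
\|W^{-1}\|\le\|T^{-1}\|+(1+\|T^{-1}P\|)(1+\|RT^{-1}\|)\|B^{-1}\|. \tag{3.2}
$$

We write the fundamental solution as $\Phi(x)=\Psi(|x|^2)$, where $\Psi(t)=-\frac1{4\pi}\log t$ for $d=2$ and $\Psi(t)=\frac1{4\pi}t^{-1/2}$ for $d=3$. The *regular part* $\mathcal G(x,x')-\Phi(x-x')$ is harmonic in each variable.

### 3.2. The hidden grid matrix

**Theorem 1.** *Let $H\in\mathbb R^{S\times S}$ be the symmetrization of a grid matrix of side $n$, and let $0<\varepsilon<1/2$. There are an integer $s\le C\log(n/\varepsilon)$, a configuration with $k=2s|S|$, a number $\sigma\ge(\varepsilon/n)^C$, and orthogonal matrices $U=[U_0\ F]$, $V=[V_0\ E]$ such that*

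$$
U^TGV=\begin{bmatrix}I&O\\X&I\end{bmatrix}\begin{bmatrix}A&O\\O&\sigma(H+\Delta)\end{bmatrix}\begin{bmatrix}I&Y\\O&I\end{bmatrix},\qquad
\|X\|,\ \|Y\|,\ \|\Delta\|,\ \sigma\|A^{-1}\|\le\varepsilon. \tag{3.3}
$$

*In each of $E,F\in\mathbb R^{k\times S}$, the columns have disjoint supports and nonzero entries $\pm(2s)^{-1/2}$. The points are at mutual distance at least $c/(ns)$. Their coordinates and $\sigma$ are rationals of $O(\log(n/\varepsilon))$ bits. For rational $H$, they can be computed, together with the sign patterns of $E$ and $F$, in $\tilde O(n^d)$ operations.*

Until the last step of the proof we work in the dilated domain $(0,L)^d$, with $L=n+5$, and $\mathcal G$ denotes its Green function. Put $\Lambda=\log L$ and $r=1/100$, and let $s$ be even. To each $p\in S$ we attach the *ring*

$$
\Gamma_p(\theta)=o_p+r(\cos\theta,\sin\theta,0),\qquad o_p=(p_1+2+\delta_p^1,\ p_2+2+\delta_p^2,\ p_3/2+2).
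$$

It carries actuators at the angles $\varphi_p+\pi j/s$ and sensors at the angles $\varphi_p+\pi(j+\frac12)/s$, for $0\le j<2s$. The rotations $\varphi_p$ and the displacements $\delta_p=(\delta_p^1,\delta_p^2)$ will be chosen later, with $|\delta_p|\le10^{-3}$.

The $p$th column of $E$ has entries $(-1)^j/\sqrt{2s}$ on the actuators of ring $p$ and vanishes elsewhere. The matrix $F$ is defined in the same way on the sensors. We complete $F$ and $E$ to orthogonal matrices $U$ and $V$.

For $p\ne q$ expand

$$
\mathcal G(\Gamma_p(\theta),\Gamma_q(\theta'))=\sum_{l,l'\in\mathbb Z}g_{pq}(l,l')\,e^{i(l\theta+l'\theta')}. \tag{3.4}
$$

For $p=q$ we use the same notation, with $\mathcal G$ replaced by its regular part.

**Lemma 1.** *For all $p,q\in S$ the following hold.*

*(a) $|g_{pq}(l,l')|\le C\Lambda\,20^{-|l|-|l'|}$.*

*(b) If one angle in (3.4) is fixed, the $l$th Fourier coefficient in the other has modulus at most $C\Lambda\,60^{-|l|}$.*

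*(c) $|g_{pq}(s,s)|\le C\Lambda\,60^{-2s}$ unless $p,q$ are horizontal neighbors, and $|g_{pq}(s,-s)|\le C\Lambda\,60^{-2s}$ unless they are vertical neighbors. The contribution of the regular part satisfies these bounds in all cases.*

*Proof.* We begin with the regular part. By the maximum principle, it is bounded by $C\Lambda$ when its arguments lie in the unit balls about $o_p$ and $o_q$. A harmonic function bounded by $1$ in the unit ball is a sum of homogeneous harmonic polynomials, and the one of degree $j$ is bounded by $(2j+1)|x|^j$. Only degrees $j\ge|l|$ contribute to the $l$th Fourier coefficient on the ring. That coefficient is therefore at most

$$
\sum_{j\ge|l|}(2j+1)100^{-j}\le C\,60^{-|l|}.
$$

Applying this in one or both variables gives all the assertions for the regular part.

Now consider $\Phi$, with $p\ne q$. Let $Z\in\mathbb C$ and $\zeta\in\mathbb R$ be the horizontal and vertical components of $o_p-o_q$, and let $\rho=|Z|$. There are three possibilities: $\rho\le0.002$ and $|\zeta|\ge1/2$; or $|\rho-1|\le0.002$; or $\rho\ge1.41$. With $w=e^{i\theta}$ and $w'=e^{i\theta'}$, the squared distance between the two points is

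$$
Q=(Z+v_1)(\bar Z+v_2)+\zeta^2,\qquad v_1=r(w-w'),\quad v_2=r(1/w-1/w').
$$

For all nonzero complex $w,w'$,

$$
\operatorname{Re}Q\ge\rho^2+\zeta^2-\rho(|v_1|+|v_2|)-|v_1v_2|. \tag{3.5}
$$

We move the Fourier integrals of $\Psi(Q)$ through the following contours, with $\tau$ increasing from $1$.

| Type | Contour | Bounds |
|---|---|---|
| I | $\lvert w\rvert=\lvert w'\rvert=\tau$ | $\lvert v_1\rvert+\lvert v_2\rvert\le2r(\tau+1/\tau)$ and $\lvert v_1v_2\rvert\le4r^2$ |
| II | $\lvert w\rvert=1/\lvert w'\rvert=\tau$ | $\lvert v_1\rvert,\lvert v_2\rvert\le r(\tau+1/\tau)$ |
| III | $\lvert w\rvert=\tau$, $\lvert w'\rvert=1$ | $\lvert v_1\rvert\le r(\tau+1)$ and $\lvert v_2\rvert\le2r$ |

As long as $\operatorname{Re}Q\ge c$, the function $\Psi(Q)$ is holomorphic and bounded by $C\Lambda$, so Cauchy's estimate applies. By conjugation we may assume $l\ge0$. We use type I for $l'\ge0$, type II for $l'<0$, and type III for (b).

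For types I and II with $\tau\le20$, the right–hand side of (3.5) is at least $\rho^2+\zeta^2-0.41\rho-0.05$. For type III with $\tau\le60$, it is at least $\rho^2+\zeta^2-0.63\rho-0.02$. Both quantities exceed $0.19$, which proves (a) and (b).

For type I with $\tau\le60$, it is at least $\rho^2+\zeta^2-1.21\rho-0.001$. This exceeds $0.03$ unless $p,q$ are horizontal neighbors.

For type II with $\tau\le60$, we have $|v_1|,|v_2|\le0.61$. If $\rho\ge0.998$, the numbers $1+v_1/Z$ and $1+v_2/\bar Z$ have modulus at least $0.38$ and argument less than $40^\circ$ in absolute value. Hence $\operatorname{Re}Q\ge0.02$. If $\rho\le0.002$ and $p,q$ are not vertical neighbors, then $|\zeta|\ge1$ and $\operatorname{Re}Q\ge1-0.612^2$. This proves (c). ∎

We next study the two exceptional coefficients. Take $Z=\rho$ real. Let $a(\rho)$ be the $(s,s)$ coefficient of $\Psi(Q)$ for $\zeta=0$, and let $b(\rho)$ be its $(s,-s)$ coefficient for $\zeta=1/2$. Both are real, because $Q$ is real on the unit torus and invariant under $(w,w')\mapsto(1/w,1/w')$. By rotation, for $Z=\rho e^{i\psi}$ the two coefficients are $a(\rho)e^{-2is\psi}$ and $b(\rho)$.

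**Lemma 2.** *We have $a(1),\,b(0)\ge c\,51^{-2s}$. Moreover, $|a|,|a'|\le C\,49^{-2s}$ on $[0.998,1.002]$, and $|b|,|b'|\le C\,49^{-2s}$ on $[0,0.002]$.*

*Proof.* For $\tau\le49$, (3.5) gives $\operatorname{Re}Q\ge0.005$ on the contours of type I in the case of $a$, and on those of type II in the case of $b$. So $\Psi(Q)$ and $\partial_\rho\Psi(Q)$ are bounded there, and the upper bounds follow.

Since $s$ is even, replacing $w$ by $-w$ does not change $a(1)$. It turns $Q$ into

$$
(1-r(w+w'))\,(1-r(1/w+1/w')).
$$

Both $-\log(1-t)$ and $(1-t)^{-1/2}$ have nonnegative Taylor coefficients, and the $j$th is at least $c/j$ for $j\ge1$. Keeping only the term $(w+w')^{2s}$ gives

$$
a(1)\ge\frac cs\binom{2s}{s}r^{2s}\ge c\,s^{-3/2}50^{-2s}.
$$

For $b(0)$ we have $Q=(\frac14+2r^2)\bigl(1-(w/w'+w'/w)/2502\bigr)$. The same positivity gives $b(0)\ge(c/s)\,2502^{-s}$. Since $2502<51^2$, both lower bounds follow. ∎

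Thus the alternating modes of neighboring rings can interact exponentially more strongly than those of other pairs. We must also control the remaining modes, whose interactions have long range and are not small.

**Lemma 3.** *If $s\ge C\log n$, then $A=U_0^TGV_0$ is invertible and $\|A^{-1}\|\le Cs$.*

*Proof.* Sample the functions $e^{il\theta}/\sqrt{2s}$, $|l|<s$, at the actuators of each ring, and separately at its sensors. This gives orthonormal bases of the complexified ranges of $V_0$ and $U_0$. In these bases, the entries of $A/(2s)$ are

$$
\lambda_l\,\mathbf 1_{\{p=q,\ l=l'\}}+g_{pq}(l,-l')+O(\Lambda20^{-s}). \tag{3.6}
$$

The error consists of aliased coefficients, which are bounded by Lemma 1(a). The numbers $\lambda_l=\lambda_{-l}$ come from the circulant matrix of $\Phi$ on one ring:

$$
\lambda_l=\frac1{2s}\sum_{j=0}^{2s-1}\Psi\bigl(4r^2\sin^2(t_j/2)\bigr)\cos(lt_j),\qquad t_j=\frac{\pi(j+\frac12)}s.
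$$

*The circulant part.* For $d=3$, use $\cos lt-\cos(l+1)t=2\sin\frac t2\,\sin(l+\frac12)t$. For $0\le l<s$ this gives

$$
\lambda_l-\lambda_{l+1}=\frac1{8\pi rs\,\sin\frac{(2l+1)\pi}{4s}}\ge\frac5{2l+1}.
$$

Since $\lambda_s=0$, we obtain $\lambda_l\ge5/(2l+1)$.

For $d=2$, use $-2\log|1-e^{it}|=\sum_{j\ne0}e^{ijt}/|j|$. It gives $2\pi\lambda_0=\log100-\frac{\log2}{2s}$ and, for $1\le l<s$,

$$
4\pi\lambda_l=\sum_{j\in\mathbb Z}\frac{(-1)^j}{|l+2sj|}=\int_0^1\frac{t^{l-1}-t^{2s-l-1}}{1+t^{2s}}\,dt\ge\frac12\Bigl(\frac1l-\frac1{l+2}\Bigr)=\frac1{l(l+2)}.
$$

*The interaction part.* Given coefficients $x_{pl}$, put the measure $\mu_p=\sum_lx_{pl}e^{il\theta}\,d\theta/2\pi$ on ring $p$. Sweep it by the Poisson kernel onto the sphere of radius $1/5$ about $o_p$, and call the result $\tilde\mu_p$. The two measures have the same integral against every function harmonic near the closed ball, and these balls are disjoint. The Green energy of $\sum_p\tilde\mu_p$ is nonnegative. Therefore

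$$
\sum_{p,q,l,l'}\bar x_{pl}\,g_{pq}(l,-l')\,x_{ql'}\ge-\sum_p\iint\Phi(x-x')\,d\overline{\tilde\mu_p}(x)\,d\tilde\mu_p(x').
$$

The mutual energy of two swept point masses equals $\Phi$ minus the Green function of the ball. By Kelvin's formula, for points of the ring at angular distance $t$ it is $\Psi(|1-e^{it}/400|^2/25)$. Let $\tilde\lambda_l$ be the Fourier coefficients of this function. The right–hand side above is then $-\sum_{p,l}\tilde\lambda_l|x_{pl}|^2$.

For $d=2$, we have $2\pi\tilde\lambda_0=\log5$ and $4\pi\tilde\lambda_l=400^{-|l|}/|l|$ for $l\ne0$. For $d=3$, the binomial series gives $\tilde\lambda_l\le\frac12\,400^{-|l|}$. In both cases $\lambda_l-\tilde\lambda_l\ge c/s^2$ for $|l|<s$.

The Hermitian part of (3.6) is thus at least $(c/s^2-C\Lambda k\,20^{-s})I$. As $k\le2sn^3$, the lemma follows. ∎

*Proof of Theorem 1.* **Step 1: the off–diagonal blocks.** Reflection in the diameter through a sensor exchanges actuators of opposite parity on its ring. So the contribution of $\Phi$ from the alternating mode of a ring vanishes at every sensor of that ring. The same holds with sensors and actuators exchanged. All other contributions involve only frequencies that are odd multiples of $s$. By Lemma 1(b),

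$$
\|GE\|,\ \|F^TG\|\le C\Lambda k\,60^{-s}. \tag{3.7}
$$

**Step 2: the alternating block.** Let $D=F^TGE/(2s)$. Summing (3.4) with alternating signs, and using Lemma 1(a) for the aliased terms, gives

$$
D_{pq}=2\operatorname{Re}\Bigl[ie^{is\varphi_p}\bigl(g_{pq}(s,s)e^{is\varphi_q}+g_{pq}(s,-s)e^{-is\varphi_q}\bigr)\Bigr]+O(\Lambda20^{-4s}).
$$

By Step 1 this includes the case $p=q$. By Lemma 1(c), up to an error $O(\Lambda60^{-2s})$,

$$
D_{pq}=\begin{cases}-2a(\rho)\sin\bigl(s(\varphi_p+\varphi_q-2\psi_{pq})\bigr)&\text{for horizontal neighbors},\\-2b(\rho)\sin\bigl(s(\varphi_p-\varphi_q)\bigr)&\text{for vertical neighbors},\\0&\text{otherwise}.\end{cases} \tag{3.8}
$$

Here $\psi_{pq}=\psi_{qp}$ is the small angle from $p-q$ to $o_p-o_q$. It can replace $\arg Z$ because $s$ is even.

**Step 3: placing the rings.** The vertical entries in (3.8) are antisymmetric. Accordingly, let $H'$ be obtained from $H$ by changing the sign of $H_{pq}$ when $p$ is black and $q$ is a vertical neighbor of $p$. Put $\sigma_0=56^{-2s}$.

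Define the rotations along vertical lines by

$$
\varphi_p-\varphi_q=-\frac{\sigma_0H'_{pq}}{2s\,b(0)}\qquad(p=q+e_3).
$$

For $d=2$ take $\varphi_p=0$. For horizontal neighbors set

$$
\psi^*_{pq}=\frac{\varphi_p+\varphi_q}2+\frac{\sigma_0H_{pq}}{4s\,a(1)},
$$

and define the displacements by

$$
\delta_p^2-\delta_q^2=\psi^*_{pq}\quad(p=q+e_1),\qquad\delta_p^1-\delta_q^1=-\psi^*_{pq}\quad(p=q+e_2).
$$

Each recursion starts from zero at every site whose predecessor is not in $S$. The three recursions determine three different unknowns along three families of lines, so there is no compatibility condition.

Let $\eta=(51/56)^{2s}$. By Lemma 2, $|\varphi_p|,|\psi^*_{pq}|\le Cn\eta$ and $|\delta_p|\le Cn^2\eta$. The last bound is below $10^{-3}$ if $s\ge C\log n$. Moreover $\psi_{pq}=\psi^*_{pq}+O(n^4\eta^2)$, and in (3.8) the value of $\rho$ differs from $1$, respectively $0$, by $O(n^2\eta)$. Linearizing (3.8) with the help of Lemma 2, we get

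$$
|D_{pq}-\sigma_0H'_{pq}|\le C\bigl(sn^4\eta^2\,49^{-2s}+\Lambda60^{-2s}\bigr)\le Csn^4\,0.95^{2s}\sigma_0, \tag{3.9}
$$

because $51^2/(49\cdot56)<0.95$ and $56/60<0.95$.

Now multiply column $p$ of $F$ by $(-1)^{p_3}$ for each black $p$, and column $q$ of $E$ by $(-1)^{q_3}$ for each white $q$. This turns $H'$ into $H$.

**Step 4: elimination.** Block elimination gives (3.3) with $\sigma=2s\sigma_0$ and

$$
X=F^TGV_0A^{-1},\qquad Y=A^{-1}U_0^TGE,\qquad\sigma(H+\Delta)=2sD-F^TGV_0A^{-1}U_0^TGE.
$$

By (3.7) and Lemma 3, the last term has norm at most $C\Lambda^2k^2s\,60^{-2s}$. Together with (3.9), this bounds all four quantities in (3.3) by $(ns)^C0.95^{2s}$. They are at most $\varepsilon$ for a suitable even $s=O(\log(n/\varepsilon))$.

**Step 5: rounding and rescaling.** The points are at mutual distance at least $c/s$. Rounding their coordinates to $O(s)$ bits changes each entry of $G$ by at most $60^{-2s}$, which is absorbed in the errors above. The numbers $a(1)$ and $b(0)$ can be evaluated to $O(s)$ bits, in time polynomial in $s$, from the geometrically convergent series in the proof of Lemma 2. The recursions take $O(n^d)$ steps. Finally, shrinking $(0,L)^d$ to $\Omega$ multiplies $G$, $A$ and $\sigma$ by $L^{d-2}$. ∎

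### 3.3. From grid matrices to arbitrary matrices

Let $B$ have at most $m$ rows and columns, $\nu\ge2$ nonzero entries, and no zero row or column. Define its *size*

$$
M=m^2\ \ \text{if }d=2,\qquad M=\nu^{3/2}\ \ \text{if }d=3.
$$

The next proposition adapts the classical systolic product and permutation routing on arrays; see [11].

**Proposition 1.** *If $|B_{ij}|\le1$, one can compute in $\tilde O(M)$ operations a grid matrix of side $n\le CM^{1/d}\log M$ which, after reordering, satisfies*

$$
W=\begin{bmatrix}T&P\\R&O\end{bmatrix},\qquad\|T^{-1}\|\le M^C,\qquad-RT^{-1}P=B.
$$

*Its entries belong to $\{0,\pm1\}\cup\{\pm B_{ij}\}$.*

*Proof.* We first compute $x\mapsto Bx$ on a $(d-1)$–dimensional array of registers. The input registers initially hold $x$, and the others hold zero. A *layer* is a collection of operations on disjoint sets of registers. Each operation either multiplies a register by a constant or adds to it a multiple of an adjacent register. Adjacent registers can be swapped in four layers:

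$$
(x,y)\to(x+y,y)\to(x+y,-x)\to(y,-x)\to(y,x).
$$

For $d=2$, place the inputs on a line, followed by one zero register for each row of $B$. Move the two groups through each other in at most $2m$ rounds of adjacent swaps. Input $j$ meets the register of row $i$ exactly once. Just before they are swapped, add $B_{ij}x_j$ to that register. This takes $O(m)$ layers. Up to permutations and incomplete swaps, a product of consecutive layers has the form $\begin{bmatrix}I&O\\B'&I\end{bmatrix}$ with $|B'_{ij}|\le1$. Its norm is therefore at most $Cm$.

For $d=3$, take a square array whose side $\ell=O(\sqrt\nu)$ is a power of two, and assign a register to each nonzero entry of $B$. For each column, one of its registers is the input. Copy the inputs by doubling, multiply by the entries $B_{ij}$, and sum each row along a binary tree. This uses at most $2\lceil\log_2\nu\rceil$ rounds of additions on disjoint pairs.

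Before each round, permute the registers so that the pairs become adjacent. Every permutation of the array is a product of a row–wise, a column–wise and a row–wise permutation. These are found by edge coloring a regular bipartite multigraph, through repeated Euler splitting. Each of the three takes $\ell$ rounds of adjacent swaps, by odd–even transposition sort [11]. In total there are $O(\sqrt\nu\log\nu)$ layers. A round of additions has norm at most $2$, so every product of consecutive layers has norm at most $C\nu^2$.

Now use the last coordinate of the grid as time, with two time steps for each layer. Every register $j$ has one white site $(j,t)$ in each layer. To this site we assign the equation

$$
x(j,t+1)-a_0\,x(j,t-1)-a_1\,x(j',t)=0.
$$

Here $j'$ is an adjacent register, and $a_0,a_1$ describe the operation applied to $j$. An unchanged register has $a_0=1$ and $a_1=0$. All three unknowns sit at black neighbors of $(j,t)$. If $a_1\ne0$, register $j'$ is unchanged in this layer, so $x(j',t)$ is its correct value.

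Add idle layers at both ends. Start the line of a register with a black site if it is an input. Otherwise start it with a white site, whose equation sets the next value to zero. End the line with a white site, whose row reads the last value, if it is an output. Otherwise end it with a black site.

Let $T$ be the block of non–output rows and non–input columns. Ordered by time, it is unit lower triangular. Eliminating it performs the computation, so the Schur complement is $B$. Each entry of $T^{-1}$ is the response to a unit value injected just before or just after a layer. It is bounded by the estimates on products of layers given above. ∎

## 4. The cost of an optimal preconditioning strategy

We now answer *Q2*, first for the continuous problem and then on the mesh.

**Theorem 2.** *Let $B$ be a rational matrix of size $M$, let $f$ be a rational vector, and let $0<\varepsilon<1/2$.*

*(i) Suppose (2.1) has a robust solver of exponent $\gamma$ in dimension $d$. If $B$ is invertible, with condition number at most a given $\kappa$, then an $x$ with $\|Bx-f\|\le\varepsilon\|f\|$ can be computed in $\tilde O(M^\gamma)$ operations.*

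*(ii) Suppose (2.1) with bounded controls has a robust solver of exponent $\gamma$ in dimension $d$. If $Bx=f$ has a solution with $\|x\|_\infty\le1$, then an $x$ with $\|x\|_\infty\le1$ and $\|Bx-f\|\le\varepsilon$ can be computed in $\tilde O(M^\gamma)$ operations.*

*Here $M^\gamma=m^{2\gamma}$ for $d=2$, and $M^\gamma=\nu^{3\gamma/2}$ for $d=3$. Each reduction calls the solver once.*

Part (ii) is the feasibility form of linear programming with bounded variables. Inequalities and a linear objective are handled by slack variables and bisection.

*Proof.* Rescale $B$, $f$ and the tolerance so that $\max|B_{ij}|=1$. In case (i), also scale $f\neq0$ so that $1/(2\kappa)\le\|f\|\le1/\kappa$, and replace $\varepsilon$ by $\varepsilon/(2\kappa)$. In both cases there is then an $x^*$ with $Bx^*=f$ and $\|x^*\|_\infty\le1$, and we need a residual of norm at most $\varepsilon$.

*The instance.* Take $W$ from Proposition 1. Replace $P$ by $tP$, where $t\in[M^{-C},1]$ is a power of two with $\|tT^{-1}P\|_\infty\le1$. The Schur complement becomes $tB$. Let $H$ be the symmetrization of the new matrix, and let $\hat f\in\mathbb R^S$ equal $tf$ on the output rows and zero elsewhere.

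Let $v^*$ equal $(-tT^{-1}Px^*,x^*)$ on the black sites and zero on the white sites. Then $Hv^*=\hat f$ and $\|v^*\|_\infty\le1$. Apply Theorem 1 with a dyadic accuracy $\varepsilon_0$, and set

$$
y_d=\sigma\sqrt{2s}\,F\hat f,\qquad\alpha=(\sigma\varepsilon_0)^2.
$$

These data are rational.

*The minimum is small.* Consider

$$
u^*=\chi\sqrt{2s}\,(Ev^*-V_0Yv^*),\qquad\chi=(1+\varepsilon_0\sqrt k)^{-1}.
$$

Since $\|\sqrt{2s}\,Ev^*\|_\infty\le1$ and $\sqrt{2s}\,\|v^*\|\le\sqrt k$, we have $\|u^*\|_\infty\le1$. By (3.3) and $\|H\|\le6$,

$$
\|Gu^*-y_d\|=\sigma\sqrt{2s}\,\|\chi(H+\Delta)v^*-Hv^*\|\le7k\sigma\varepsilon_0.
$$

Hence $\min J\le25k^2\alpha$, with or without the bounds. With tolerance at most $\alpha$, the solver returns a $u$ with $J(u)\le26k^2\alpha$. It follows that

$$
\|Gu-y_d\|\le8k\sigma\varepsilon_0,\qquad\|u\|\le8k.
$$

*Reading the solution.* Put $v=E^Tu/\sqrt{2s}$. By (3.3),

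$$
\begin{bmatrix}-X&I\end{bmatrix}U^T(Gu-y_d)=\sigma\sqrt{2s}\,\bigl((H+\Delta)v-\hat f\bigr).
$$

Therefore $\|Hv-\hat f\|\le24k\varepsilon_0$. Let $x$ be the restriction of $v$ to the input sites. The white rows, together with (3.1), give

$$
\|Bx-f\|\le M^Ck\varepsilon_0.
$$

Since $k\le Cn^d\log(n/\varepsilon_0)$, this is at most $\varepsilon$ for a suitable $\varepsilon_0\ge(\varepsilon/M)^C$. Then $k=\tilde O(M)$ and $\alpha\ge(\varepsilon/M)^C$, so the cost is $\tilde O(M^\gamma)$.

Finally, each entry of $v$ is a signed average of entries of $u$. So $\|u\|_\infty\le1$ implies $\|x\|_\infty\le1$. ∎

**Remark 1.** In case (i), if $\kappa$ and $1/\varepsilon$ are polynomial in $M$, then $1/\alpha$ is polynomial in $k$. A solver whose cost has an extra factor $\alpha^{-o(1)}$ would therefore still give $M^{\gamma+o(1)}$.

### 4.1. The saddle–point sequence on the uniform mesh

On the mesh the points cannot be moved, but the stencil provides exact locality. We use the submatrix of $K$ whose rows are the uncontrolled nodes $\mathcal C^c$ and whose columns are the unobserved nodes $\mathcal O^c$.

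**Lemma 4.** *Let $W$ be a grid matrix of side $n$ with entries in $\{0,\pm1\}$. On a mesh of side $8n$ there are sets $\mathcal O,\mathcal C$ such that $W$ is a Schur complement of $W'=-K[\mathcal C^c,\mathcal O^c]$. The inverse of the eliminated block has norm at most $C$.*

*Proof.* Send each $p\in S$ to $7p$, which preserves colors. Replace each edge of weight $-1$ by the straight path of length $7$. If an edge $\{q,q+e_j\}$ has weight $+1$, choose $j'\ne j$ and use the path of length $9$ whose vertices, relative to $7q$, are

$$
0,\ e_j,\ 2e_j,\ 2e_j+e_{j'},\ 3e_j+e_{j'},\ 4e_j+e_{j'},\ 5e_j+e_{j'},\ 5e_j,\ 6e_j,\ 7e_j.
$$

Inspection of the coordinates modulo $7$ shows that two chosen vertices are adjacent only if they are consecutive on a path. Let $\mathcal C^c$ consist of the white chosen vertices and $\mathcal O^c$ of the black ones. Then $W'$ is the bipartite adjacency matrix of this graph.

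Eliminating the $2i$ interior vertices of a path produces the entry $(-1)^i$ between its endpoints. Here $i=3$ or $i=4$, which gives the required sign. The eliminated block is a direct sum of unit bidiagonal matrices of order at most $4$. ∎

**Theorem 3.** *Consider invertible integer matrices $B$ of size at most $M$ and condition number at most a given $\kappa$. The task is to find $x$ with $\|Bx-f\|\le\varepsilon\|f\|$.*

*(i) If (2.2) has a robust solver of exponent $\gamma$, the task takes $\tilde O(M^\gamma)$ operations.*

*(ii) Fix $\vartheta>0$. Suppose that (2.2) can be solved in $N^{1+o(1)}$ operations for all $\mathcal O,\mathcal C$, all $\alpha\ge h^{4+\vartheta}$, and $\beta=O(\log N)$. Then for every $C_0$ there is a $C_1$ with the following property. Any batch of $M^{C_1}$ independent tasks, with entries, $\kappa$ and $1/\varepsilon$ bounded by $M^{C_0}$, takes $M^{1+o(1)}$ operations per task.*

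*(iii) For $d=2$, in exact arithmetic, (2.2) has a robust solver of every exponent $\gamma>\omega/2$.*

*Proof.* Write $B=\sum_{j<\beta_0}2^jB_j$, where the $B_j$ have entries in $\{0,\pm1\}$. Introduce new unknowns by

$$
x^{(0)}=x,\qquad\tilde x^{(j)}=x^{(j)},\qquad x^{(j+1)}=x^{(j)}+\tilde x^{(j)}.
$$

Together with $\sum_jB_jx^{(j)}=f$, these equations form a square system with entries in $\{0,\pm1\}$, size $\tilde O(M)$ and Schur complement $B$. Apply Proposition 1 and Lemma 4 to it.

We obtain a square matrix $W'$ on a mesh of side $\tilde O(M^{1/d})$. By (3.2), $\|W'^{-1}\|\le(M2^{\beta_0})^C\kappa$. By (3.1), it suffices to solve a system $W'v=g$ to relative residual $\varepsilon(M2^{\beta_0})^{-C}$.

In (2.2) take $y_d=0$, and let $h^2z$ equal $-g$ on $\mathcal C^c$ and zero on $\mathcal C$. With $\tilde\alpha=\alpha h^{-4}$, the optimal state minimizes

$$
\|y_{\mathcal O}\|^2+\tilde\alpha\|(Ky)_{\mathcal C}\|^2\quad\text{subject to}\quad(Ky)_{\mathcal C^c}=-g.
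$$

The extension of $W'^{-1}g$ by zero is feasible, and $\|K\|\le12$. Hence $\|y_{\mathcal O}\|\le12\sqrt{\tilde\alpha}\,\|W'^{-1}\|\|g\|$. The constraint then gives

$$
\|W'y_{\mathcal O^c}-g\|=\|K[\mathcal C^c,\mathcal O]\,y_{\mathcal O}\|\le144\sqrt{\tilde\alpha}\,\|W'^{-1}\|\|g\|.
$$

If

$$
\alpha\le h^4\,(600\|W'^{-1}\|)^{-2}, \tag{4.1}
$$

one approximate solve of (2.2) halves the residual. Iterative refinement reaches the required accuracy in logarithmically many solves. This proves (i).

For (ii), pack the patterns of all the tasks into one mesh, at mutual distance at least $2$. Then $N=M^{C_1+1+o(1)}$. The matrix $W'$ is block diagonal, so $\|W'^{-1}\|\le M^{C_2}$ with $C_2$ depending only on $C_0$. For $C_1$ large enough, (4.1) holds for all $\alpha\in[h^{4+\vartheta},2h^{4+\vartheta}]$. After normalizing the right–hand sides, $O(\log N)$ solves finish all the tasks.

For (iii), eliminate the control, which leaves two unknowns per node. The principal submatrix associated with any set of nodes has the form $\begin{bmatrix}P_1&K'\\K'&-P_2\end{bmatrix}$, with $P_1,P_2$ positive semidefinite and $K'$ positive definite. A null vector $(y,p)$ satisfies $y^TP_1y+p^TP_2p=0$. Thus $P_1y=P_2p=0$, and then $y=p=0$.

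Block elimination in nested dissection order [12] therefore never breaks down. At depth $j$ it handles $O(4^j)$ dense matrices of order $O(n/2^j)$. For every $\omega'>\omega$, the total cost is $O(n^{\omega'})$. ∎

**Remark 2.** Suppose a preconditioner for $\mathcal A_N$ can be built and applied in $\tilde O(N^\gamma)$ operations. Suppose also that, for all $\mathcal O$ and $\mathcal C$, it gives iteration counts polylogarithmic in $N$, $\alpha^{\pm1}$ and the inverse accuracy. It is then a robust solver of exponent $\gamma$. By Theorem 3, in two dimensions no such preconditioner has a smaller exponent than nested dissection, unless dense polynomially conditioned systems can be solved in $O(m^{\omega-c'})$ operations for some $c'>0$.

## 5. A Toeplitz example

The simplest Toeplitz choice of $H$ gives a negative answer to *Q3*, with no complexity assumption. Let $\mathcal R_\alpha=(G^TG+\alpha I)^{-1}G^T$ be the map from $y_d$ to the optimal control in (2.1).

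**Theorem 4.** *For $d=2,3$ and infinitely many $k$, there is a configuration with the following property for all $0<\alpha\le k^{-C}$. Consider the block of $\mathcal R_\alpha$ between the actuators with first coordinate below $2/5$ and the sensors with first coordinate above $3/5$. At least $c\,(k/\log k)^{1-1/d}$ of its singular values exceed $\frac14\|\mathcal R_\alpha\|$.*

*Proof.* Let $n$ be a large multiple of $6$, and let $H$ be the $d$–level Toeplitz matrix on $\{1,\dots,n\}^d$ with symbol $2\cos\theta_1$. It is a direct sum of $n^{d-1}$ copies of the adjacency matrix of a path with $n$ vertices.

The inverse of that matrix is symmetric. Its entry $(i,j)$, for $i\le j$, equals $(-1)^{(j-i-1)/2}$ if $i$ is odd and $j$ is even, and vanishes otherwise. So $\|H^{-1}\|\le n/2$. For each path, the block $i\le n/3$, $j>2n/3$ has rank one and norm $n/6$.

Apply Theorem 1 with $\varepsilon=n^{-3}$, so that $n^d\le k\le Cn^d\log n$. Inverting (3.3) gives

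$$
\|\sigma G^{-1}-EH^{-1}F^T\|\le C/n.
$$

Also $\|\mathcal R_\alpha-G^{-1}\|\le\alpha\|G^{-1}\|^3$. The same estimate therefore holds for $\sigma\mathcal R_\alpha$ whenever $\alpha\le\sigma^2n^{-4}$, and in particular for $\alpha\le k^{-C}$.

For large $n$, the rings with $p_1\le n/3$ lie in the first region and those with $p_1>2n/3$ lie in the second. Hence the block of $\sigma\mathcal R_\alpha$ has $n^{d-1}$ singular values of size at least $n/6-C/n$, while $\|\sigma\mathcal R_\alpha\|\le n/2+C/n$. ∎

Inverses of elliptic finite element matrices admit hierarchical approximations of polylogarithmic rank [3]. Theorem 4 rules out such approximations for the control problem, even at a fixed relative accuracy. Its rank growth resembles that of the high–frequency Helmholtz equation [7], although the only differential operator involved is the Laplacian.

## 6. Conclusions and future developments

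Placing sensors and actuators is enough to make Poisson control simulate an arbitrary linear system. With bounded controls it simulates a bounded linear program. A solver that is nearly linear, uniformly in the regularization and in the placement, would solve dense systems in nearly quadratic time if it worked in the square. If it worked in the cube, it would solve sparse systems in time $\tilde O(\nu^{3/2})$.

These are worst–case statements. They do not apply to observation on the whole domain, as in [6], or to a fixed pair of regions. In Theorems 2 and 4 the parameter $\alpha$ is polynomially small, with a large exponent that we have not optimized.

Two questions remain. The first is the exact exponent in three dimensions, where the conditional lower bound $4/3$ is below the nested dissection exponent $2\omega/3$ unless $\omega=2$. The second is to find geometric conditions on the relative position of sensors and actuators that exclude the alternating modes used here and allow robust preconditioning.

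## References

[1] H. Antil, K. L. A. Kirk, U. Rakhimov. A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control. arXiv:2609.09541, 2026.

[2] M. Bafna, N. Vyas. Optimal fine-grained hardness of approximation of linear equations. *Proc. ICALP*, 2021.

[3] M. Bebendorf, W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 2003.

[4] M. Benzi, G. H. Golub, J. Liesen. Numerical solution of saddle point problems. *Acta Numer.* 14, 2005.

[5] M. Ding, R. Kyng, P. Zhang. Two-commodity flow is as hard as linear programming. *Proc. ICALP*, 2022.

[6] F. Durastante, I. Furci. Spectral analysis of saddle–point matrices from optimization problems with elliptic PDE constraints. arXiv:1903.01869, 2019.

[7] B. Engquist, H. Zhao. Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit. *Comm. Pure Appl. Math.* 71, 2018.

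[8] L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 1987.

[9] N. Haaf, R. Herzog. Preconditioned latent variable proximal point method for optimal control problems with control constraints. arXiv:2610.16678, 2026.

[10] R. Kyng, P. Zhang. Hardness results for structured linear systems. *Proc. FOCS*, 2017.

[11] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann, 1992.

[12] R. J. Lipton, D. J. Rose, R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16, 1979.

[13] K.-A. Mardal, B. F. Nielsen, M. Nordaas. Robust preconditioners for PDE-constrained optimization with limited observations. *BIT* 57, 2017.

[14] Z. Nie. Matrix anti-concentration inequalities with applications. *Proc. STOC*, 2022.

[15] J. W. Pearson, A. J. Wathen. A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. *Numer. Linear Algebra Appl.* 19, 2012.

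[16] R. Peng, S. Vempala. Solving sparse linear systems faster than matrix multiplication. *Proc. SODA*, 2021.

[17] M. Porcelli, V. Simoncini, M. Tani. Preconditioning of active-set Newton methods for PDE-constrained optimal control problems. *SIAM J. Sci. Comput.* 37, 2015.

[18] J. Schöberl, W. Zulehner. Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems. *SIAM J. Matrix Anal. Appl.* 29, 2007.

[19] Y.-S. Smyrlis, A. Karageorghis. Some aspects of the method of fundamental solutions for certain harmonic problems. *J. Sci. Comput.* 16, 2001.
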